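\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\B{\mathbb{B}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sf Every Non-Polyhedral Semialgebraic Uncertainty Set Simulates Ball Uncertainty Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a dichotomy for uncertain linear constraints. Let $U$ be a compact convex semialgebraic uncertainty set. Either $U$ is a polytope, or every second-order cone constraint is exactly equivalent, with auxiliary variables, to finitely many robust linear constraints with uncertainty set $U$. In conic terms, the Lorentz cone is a projection of a section of a finite power of \emph{every} non-polyhedral closed convex semialgebraic cone. So no such cone defines a class of programs strictly between linear and second-order cone programming, and, by a theorem of Scheiderer, all three-dimensional ones have the same expressive power. If the boundary of $U$ has degree $d$, then $24d^2$ constraints suffice to represent the disc, and $d^{1/3}/3$ may be necessary. The dichotomy fails for real analytic convex bodies. Our representation preserves the Slater condition and rationality of the data. Consequently, for every fixed non-polyhedral $U$ defined over the rationals, exact robust linear feasibility is at least as hard as second-order cone feasibility, and robust linear bilevel feasibility is complete for the existential theory of the reals.

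\medskip
{\bf Key words.} Robust optimization, bilevel programming, second-order cone, conic lifts, convex semialgebraic sets.
\end{abstract}

\section{Introduction}

The shape of the uncertainty set determines what kind of problem a robust optimization model becomes. For uncertain linear constraints, polytopes lead to linear programs, balls to second-order cone programs and spectrahedra to semidefinite programs \cite{BEN}. Chuong and Jeyakumar \cite{CJ} brought this approach to hierarchical decision problems. With one uncertainty set $U\subset\R^s$ for all constraints, their robust bilevel program takes the form
\begin{align}
\min_{x,y}\ & f(x,y) \tag{${\rm RP}_U$}\label{RP}\\
\mbox{subject to }\ & \tilde a_i(u)^\top x+\tilde b_i(u)^\top y\le \tilde c_i(u),\ \forall u\in U,\ i=1,\ldots,l,\notag\\
& y\in Y(x):={\rm argmin}_z\{c_0^\top x+d_0^\top z\mid c_j^\top x+a_j(u)^\top z\le b_j(u),\notag\\
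&\hspace{6.2cm}\forall u\in U,\ j=1,\ldots,q\},\notag
\end{align}
where $f$ is a polynomial and the data are affine in $u$. They characterized lower-level solutions for spectrahedra, obtained convergent semidefinite relaxations for boxes, and characterized feasibility for balls. This leaves a basic question. How do the models given by different sets $U$ compare? In particular, is there a curved uncertainty set whose model is simpler than that of the ball?

\medskip
Such comparisons belong to the theory of conic lifts \cite{GPT}, where the general results are of two kinds. Fawzi \cite{Fawzi}, Averkov \cite{Averkov}, Saunderson \cite{Saunderson} and Scheiderer \cite{Sch18} found obstructions to lifts. In the positive direction, many sets can be represented \emph{by} the second-order cone. Besides the examples of \cite{BN}, Scheiderer proved this for all closed convex semialgebraic subsets of the plane \cite{Sch21} and for all convex bodies with Nash-smooth boundary of strictly positive curvature \cite{Sch25}. Our question concerns the opposite direction: which cones represent the second-order cone? Particular cones were known to do so, such as the relative entropy cone \cite{CS}, but we know of no general result. A given cone need not have any section or projection whose boundary contains a curved piece of a quadric, so the quadric must be produced by combining several copies of the cone.

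\medskip
Our contributions are the following.

\begin{itemize}
\item{\bf A dichotomy for semialgebraic uncertainty \& conic programs.} Every compact convex semialgebraic set other than a polytope simulates ball uncertainty exactly (Theorem~\ref{main}). Equivalently, every non-polyhedral closed convex semialgebraic cone represents the Lorentz cone (Corollary~\ref{cones}). It follows that all the non-polyhedral bodies treated in \cite{Sch21,Sch25} represent one another. In \cite{Sch21}, the tangents of a curve are decomposed into squares. We recover squares from tangents, using a B\'ezout identity to cancel the further intersections, real or complex, of the tangent with the curve. The Appendix proves an analogue in which the disc is replaced by the convex hull of a moment curve.

\item{\bf Limits of the dichotomy.} The number of constraints needed for the disc is at most quadratic in the degree of the boundary, and in the worst case it grows at least as the cube root of that degree. There are also planar bodies with real analytic, positively curved boundary that do not simulate the disc at all (Theorem~\ref{sharp}). Curvature alone therefore does not suffice.

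\item{\bf Consequences for robust bilevel programs.} Every bilevel program with ball uncertainty can be rewritten with any non-polyhedral semialgebraic $U$, keeping the lower-level Slater condition of \cite{CJ}. For each such $U$ defined over $\Q$, feasibility of \eqref{RP} is $\exists\R$-complete, and some instances have no semidefinite relaxation that is exact for all linear objectives (Theorems~\ref{transfer} and~\ref{hard}). The completeness statement is in the spirit of Miltzow and Schmiermann \cite{MS}, who derive $\exists\R$-hardness from general curved constraints by Taylor approximation.
\end{itemize}

Section 2 proves the dichotomy. Section 3 gives the lower bound and the analytic counterexamples. Section 4 treats bilevel programs, and the Appendix treats neighborly uncertainty sets.

\section{Linear Constraints under Semialgebraic Uncertainty}

We begin with notation. The closed Euclidean unit ball of $\R^n$ is $\B_n$. The space of real polynomials in one variable of degree at most $n$ is $\R[x]_n$, and ${\cal P}_{2k}$ is the cone of polynomials in $\R[x]_{2k}$ that are nonnegative on $\R$. For $t\in\R^k$ we put
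$$\pi_t(x):=\prod_{i=1}^k(x-t_i)^2.$$
A Nash map is an analytic semialgebraic map. We use three standard facts \cite{BCR,vdD}: semialgebraic sets have finite stratifications into Nash manifolds, semialgebraic families of nonempty sets have semialgebraic selections, and semialgebraic maps on open sets are $C^1$ on a dense open subset.

\medskip
For a nonempty compact convex set $U\subset\R^s$, let
$$K_U:=\{g:\R^s\to\R\mbox{ affine}\mid g(u)\ge0,\ \forall u\in U\}.$$
A \emph{$U$-constraint} on a vector $z$ is a condition $g(z)\in K_U$, where $g$ depends affinely on $z$. In other words, it is a robust linear constraint $a(u)^\top z\le b(u)$, $\forall u\in U$, with $a,b$ affine. It holds \emph{strictly} if the inequality is strict for all $u\in U$. Ordinary linear inequalities are $U$-constraints. The cone $K_{\B_n}$ is the Lorentz cone $\{(w_0,w)\in\R\times\R^n\mid \|w\|\le w_0\}$.

\begin{Definition}{\rm A set $S\subset\R^n$ is \emph{$U$-representable with size $N$} if it is the projection of the solution set of $N$ $U$-constraints and finitely many linear equations. We say that $U$ \emph{simulates} a compact convex set $V$ if $K_V$ is $U$-representable.}
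\end{Definition}

Thus $U$ simulates $V$ when each $V$-constraint can be replaced by $U$-constraints with auxiliary variables. This relation is transitive. If $S$ has nonempty interior, then the solution space of the equations projects onto $\R^n$, so the equations can be removed by solving them for some of the auxiliary variables.

For semialgebraic $U$, let $d(U)$ be the least degree of a nonzero polynomial on the affine hull of $U$ that vanishes on the relative boundary of $U$. If $U$ is a spectrahedron given by $(p\times p)$ matrices, then $d(U)\le p$: restrict the pencil to its range at a relative interior point and take the determinant. We say that $U$ is \emph{defined over $\Q$} if it has a description by polynomials with rational coefficients.

\medskip
The first lemma finds a curved algebraic arc in the boundary.

\begin{Lemma}\label{arc}{\bf (A curved plane section)}
Let $U\subset\R^s$ be a compact convex semialgebraic set with nonempty interior that is not a polytope. Let $F\ne0$ be a polynomial of degree at most $d$ that vanishes on $\partial U$. Then there exist a rational affine map $\iota:\R^2\to\R^s$, a polynomial $P(x,y)$ of degree at most $d$, a function $\varphi$ analytic near $0$, and functions $\ell_t\in K_U$ for $t$ near $0$, such that
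\begin{align}
&\iota(x,\varphi(x))\in U\ \mbox{ and }\ P(x,\varphi(x))=0\ \mbox{ for $x$ near }0,\label{arc1}\\
&\varphi''(0)>0,\qquad \partial_yP(0,\varphi(0))>0,\label{arc2}\\
&\ell_t(\iota(x,y))=y-\varphi(t)-\varphi'(t)(x-t).\label{arc3}
\end{align}
If $F$ has rational coefficients, then so does $P$.
\end{Lemma}
{\bf Proof.} We may replace $F$ by its squarefree part. The boundary $\partial U$ has a dense subset that is a finite union of connected Nash hypersurfaces, each open in $\partial U$. Suppose that each of them lies in a hyperplane. These hyperplanes support $U$, and the intersection $\Pi\supset U$ of the corresponding half-spaces satisfies $\partial U\subset\partial\Pi$. The connected set ${\rm int}\,\Pi$ then meets $U$ and misses $\partial U$. This gives $U=\Pi$, a contradiction.

Hence one of the hypersurfaces has a nonzero second fundamental form at some point. After permuting coordinates and possibly changing a sign, $U$ is given near this point by $\eta\ge\psi(\xi)$, where $u=(\xi,\eta)\in\R^{s-1}\times\R$ and $\psi$ is convex and analytic. A nonzero positive semidefinite matrix has a positive diagonal entry, so we may assume that $\partial_1^2\psi>0$ there.

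If $\partial_\eta F$ vanished on the graph of $\psi$, then differentiating $F(\xi,\psi(\xi))=0$ would give $\nabla F=0$ on this graph. This is impossible, since the singular zeros of a squarefree polynomial form a set of dimension at most $s-2$. So there is a rational point $\xi_0$ with $\partial_\eta F(\xi_0,\psi(\xi_0))\ne0$. Put $\xi_x:=\xi_0+xe_1$ and
$$\iota(x,y):=(\xi_x,y),\qquad \varphi(x):=\psi(\xi_x),\qquad P:=\pm F\circ\iota,$$
$$\ell_t(\xi,\eta):=\eta-\psi(\xi_t)-\nabla\psi(\xi_t)^\top(\xi-\xi_t),$$
with the sign chosen to satisfy \eqref{arc2}. The affine function $\ell_t$ has a local minimum $0$ on $U$ at $(\xi_t,\psi(\xi_t))$. By convexity, $\ell_t\in K_U$. $\hfill\Box$

\medskip
The restriction of $P$ to the tangent line at $t$ equals $(x-t)^2$ times a cofactor that depends on $t$. The next lemma removes such cofactors by a linear system that does not depend on $t$. Only $k=1$ is needed in this section. We identify $\R[x]_{2k}$ with the binary forms of degree $2k$, so that $p\circ M$ is defined for an invertible $(2\times2)$ matrix $M$.

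\begin{Lemma}\label{cancel}{\bf (Cancellation of a moving cofactor)}
Let $k,m\ge1$, $n:=2m+2k-1$ and $\delta>0$. Let $q_t\in\R[x]_m$ depend continuously on $t$ near $0\in\R^k$, with $q_0(0)>0$. Let $C\subset\R[x]_n$ be a convex cone containing $0$ such that

{\rm (a)} every $r\in C$ is nonnegative on $[-\delta,\delta]$;

{\rm (b)} $v\pi_tq_t\in C$ for all $(v,t)$ near $(1,0)$ in $\R[x]_{m-1}\times\R^k$.

\noindent Then there exist $\rho\in\R[x]_{2m-1}$, a linear map $T$ of $\R[x]_n$ and invertible $(2\times2)$ matrices $M_1,\ldots,M_{k+2}$, all with rational coefficients, for which the linear system
\begin{equation}\label{system}
p=\sum_{i<j}p_{ij},\qquad p_{ji}=p_{ij},\qquad \rho\cdot(p_{ij}\circ M_i)=r_{ij}+Tr'_{ij}\quad(i\ne j),
\end{equation}
in the unknowns $p,p_{ij}\in\R[x]_{2k}$ and $r_{ij},r'_{ij}\in\R[x]_n$, has the following properties.

{\rm (i)} Every $p\in{\cal P}_{2k}$ extends to a solution with all $r_{ij},r'_{ij}\in C$.

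{\rm (ii)} There is $\Lambda>0$ such that, whenever $\tau\ge0$ and a solution has all $r_{ij},r'_{ij}\ge-\tau$ on $[-\delta,\delta]$, we have $p+\Lambda\tau(1+x^2)^k\in{\cal P}_{2k}$.

\noindent In particular, if $C$ is $U$-representable with size $N$, then ${\cal P}_{2k}$ is $U$-representable with size $2(k+1)(k+2)N$.
\end{Lemma}
{\bf Proof.} [{\bf Moving the roots of the cofactor}] For $c\in\Q$ and $r\in\R[x]_e$, put
$$(T_er)(x):=(1+cx)^e\,r\Big(\frac{x}{1+cx}\Big),\qquad r^*(\xi):=\xi^er(1/\xi).$$
Then $T_{e+e'}(rr')=(T_er)(T_{e'}r')$ for $r'\in\R[x]_{e'}$, and $(T_er)^*(\xi)=r^*(\xi+c)$. Since $q_0(0)\ne0$, the polynomial $q_0^*$ has degree exactly $m$. Choose $c\in\Q\setminus\{0\}$ that is not a difference of two of its complex roots. Then $q_0^*(\xi)$ and $q_0^*(\xi+c)$ are coprime. Set $T:=T_n$.

For $t$ near $0$, define $t'_i:=t_i/(1+ct_i)$ and $\kappa_t:=\prod_i(1+ct_i)^2$. From $T_1(x-t_i')=(x-t_i)/(1+ct_i)$ we get
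\begin{equation}\label{invariance}
\kappa_t\,T_{2k}\pi_{t'}=\pi_t.
\end{equation}

\noindent[{\bf A B\'ezout identity}] Consider the linear maps
$$S_t:\R[x]_{m-1}^2\to\R[x]_{2m-1},\qquad S_t(v_1,v_2):=v_1q_t+(T_{m-1}v_2)(T_mq_{t'}).$$
The equation $S_0(v_1,v_2)=0$ reads
$$v_1^*(\xi)q_0^*(\xi)+v_2^*(\xi+c)q_0^*(\xi+c)=0.$$
By coprimality and $\deg v_i^*<m$, it forces $v_1=v_2=0$. Both spaces have dimension $2m$, so $S_t$ is invertible for $t$ near $0$.

The polynomial $\rho_0:=S_0(1,1)$ has $\rho_0(0)=2q_0(0)>0$, and $(v_1,v_2):=S_t^{-1}\rho$ tends to $(1,1)$ as $(\rho,t)\to(\rho_0,0)$. Fix a rational $\rho$ close to $\rho_0$ and a small rational $\epsilon>0$. By \eqref{invariance} and (b),
\begin{equation}\label{bezout}
\rho\,\pi_t=v_1\pi_tq_t+T\big(\kappa_tv_2\pi_{t'}q_{t'}\big)\in C+TC\quad\mbox{for all }t\in[-\epsilon,\epsilon]^k.
\end{equation}
Decreasing $\epsilon$ if necessary, we also have
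\begin{equation}\label{small}
\rho(x)>0,\quad 1+cx>0,\quad |x|\le\delta,\quad \Big|\frac{x}{1+cx}\Big|\le\delta\qquad\mbox{for }|x|\le\epsilon.
\end{equation}

\noindent[{\bf From an interval to the projective line}] Choose $k+2$ pairwise disjoint nonempty open arcs $G_i$ of the real projective line with rational endpoints, and let $A_i$ be the complement of $G_i$. Choose a rational matrix $M_i$ whose projective action maps $[-\epsilon,\epsilon]$ onto $A_i$.

A nonzero nonnegative binary form is a product of squares of linear forms and of positive definite quadratic forms. Hence every element of ${\cal P}_{2k}$ is a sum of products of $k$ squares of real linear forms, and it suffices to prove (i) for one such product $p\ne0$. Its zeros miss at least two of the arcs, say $G_i$ and $G_j$. Then each of $p\circ M_i$ and $p\circ M_j$ is a positive multiple of some $\pi_t$ with $t\in[-\epsilon,\epsilon]^k$. Take $p_{ij}=p_{ji}:=p$, apply \eqref{bezout}, and set the remaining unknowns to zero. This proves (i).

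Under the hypothesis of (ii), the relations \eqref{system} and \eqref{small} give $(p_{ij}\circ M_i)(x)\ge-\Lambda_1\tau$ for $|x|\le\epsilon$, with a constant $\Lambda_1$. The vectors $M_i(x,1)$ are bounded away from $0$. So the form $p_{ij}$ is at least $-\Lambda_2\tau$ at every unit vector that represents a point of $A_i$, with a constant $\Lambda_2$. The same holds for $A_j$, and $A_i\cup A_j$ is the whole projective line. Summing over $i<j$ proves (ii).

The last assertion follows from (a), (i), and (ii) with $\tau=0$. $\hfill\Box$

\medskip
We can now prove the main result.

\begin{Theorem}\label{main}{\bf (Dichotomy for semialgebraic uncertainty)}
Let $U\subset\R^s$ be a nonempty compact convex semialgebraic set. If $U$ is a polytope, then every $U$-representable set is a polyhedron. Otherwise, $U$ simulates every ball. More precisely, for each $n\ge2$ there are $N\le24(n-1)d(U)^2$ linear maps $g_1,\ldots,g_N$, with values in the affine functions on $\R^s$, such that for all $(w_0,w)\in\R\times\R^n$,
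\begin{align}
\|w\|\le w_0&\iff\exists\zeta:\ g_j(w_0,w,\zeta)\ge0\mbox{ on }U,\ j=1,\ldots,N,\label{exact}\\
\|w\|<w_0&\ \Longrightarrow\ \ \exists\zeta:\ g_j(w_0,w,\zeta)>0\mbox{ on }U,\ j=1,\ldots,N.\label{strict}
\end{align}
If $U$ is defined over $\Q$, the same holds with rational maps $g_j$ and with $d(U)$ replaced by another constant that depends only on $U$.
\end{Theorem}
{\bf Proof.} If $U$ is a polytope, then $K_U$ is polyhedral and the first assertion follows. Assume that $U$ is not a polytope. Some $\dim U$ of the coordinates form a coordinate system on its affine hull. Projecting onto them, we may assume that $U$ has nonempty interior. Apply Lemma~\ref{arc} with $d=d(U)$. For the rational statement, take instead for $F$ the product of the nonzero polynomials in a rational description of $U$, and $d:=\deg F$. Put $o:=(0,\varphi(0))$.

\medskip\noindent
[{\bf Eliminating one coordinate from the tangents}] Let $L_t(x):=\varphi(t)+\varphi'(t)(x-t)$, and define the polynomials
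$$H_t(x,y):=\frac{P(x,y)-P(x,L_t(x))}{y-L_t(x)},\qquad Q_t(x):=-P(x,L_t(x)).$$
They depend continuously on $t$, their degrees are at most $d-1$ and $d$, and $H_0(o)=\partial_yP(o)>0$. By \eqref{arc3},
\begin{equation}\label{elim}
Q_t=H_t\cdot(\ell_t\circ\iota)-P.
\end{equation}
Substituting $y=\varphi(x)$ gives $Q_t(x)=H_t(x,\varphi(x))\big(\varphi(x)-L_t(x)\big)$. Therefore $Q_t=(x-t)^2q_t$, where the polynomial $q_t$ depends continuously on $t$ and
$$q_0(0)=\tfrac12H_0(o)\varphi''(0)>0.$$
In particular $d\ge2$. We regard $q_t$ as an element of $\R[x]_m$ with $m:=d-1$.

\medskip\noindent
[{\bf Finitely many positive multipliers}] This step is a finite-dimensional form of the observation in \cite[Proposition~3.5]{Sch21}. Let ${\cal V}$ be the space of polynomials in $(x,y)$ of degree at most $2d-3$. Its dimension is $N_0:=(2d-1)(d-1)$. In the affine hyperplane $\{\lambda\in{\cal V}\mid\lambda(o)=H_0(o)\}$, take a full-dimensional simplex with $H_0$ in its relative interior. Perturbing its vertices, we obtain a basis $\lambda_1,\ldots,\lambda_{N_0}$ of ${\cal V}$ with rational coefficients, such that every $\lambda_j(o)$ is positive and every coordinate of $H_0$ in this basis is positive.

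Let $C$ be the cone of all $r\in\R[x]_{2d-1}$ that satisfy a polynomial identity
\begin{equation}\label{coneC}
r(x)=\sum_{j=1}^{N_0}\lambda_j(x,y)\,f_j(\iota(x,y))+\omega(x)P(x,y)
\end{equation}
with $f_j\in K_U$ and $\omega\in\R[x]_{m-1}$. Comparing coefficients turns \eqref{coneC} into linear equations, so $C$ is $U$-representable with size $N_0$.

Choose $\delta>0$ so that \eqref{arc1} holds and all $\lambda_j(x,\varphi(x))$ are positive for $|x|\le\delta$. Substituting $y=\varphi(x)$ in \eqref{coneC}, we find a constant $\Lambda_0$ such that, for arbitrary affine $f_j$ and $\tau\ge0$,
\begin{equation}\label{slack}
f_j\ge-\tau\mbox{ on $U$ for all }j\quad\Longrightarrow\quad r\ge-\Lambda_0\tau\mbox{ on }[-\delta,\delta].
\end{equation}
The case $\tau=0$ is condition (a) of Lemma~\ref{cancel}. For $(v,t)$ near $(1,0)$ in $\R[x]_{m-1}\times\R$, the polynomial $vH_t\in{\cal V}$ is close to $H_0$, so $vH_t=\sum_j\mu_j\lambda_j$ with all $\mu_j>0$. By \eqref{elim}, the identity \eqref{coneC} holds for $r=vQ_t$, $f_j=\mu_j\ell_t$ and $\omega=-v$. This is condition (b). Hence ${\cal P}_2$ is $U$-representable with size $12N_0$.

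\medskip\noindent
[{\bf Strict feasibility}] Combine \eqref{system} with twelve copies of \eqref{coneC} and eliminate the equations. We obtain affine functions $f_j(p,\zeta)$, $j=1,\ldots,12N_0$, that depend linearly on $(p,\zeta)$. For each $p\in{\cal P}_2$, some $\zeta$ puts all of them in $K_U$. By \eqref{slack} and Lemma~\ref{cancel}(ii), there is a rational $\Lambda'>0$ such that $p+\Lambda'\tau(1+x^2)\in{\cal P}_2$ whenever $\tau\ge0$ and all $f_j(p,\zeta)\ge-\tau$ on $U$. Therefore the system
\begin{equation}\label{final}
\tau\ge0,\qquad f_j\big(p-\Lambda'\tau(1+x^2),\zeta\big)+\tau\in K_U,\quad j=1,\ldots,12N_0,
\end{equation}
is solvable in $(\zeta,\tau)$ if and only if $p\in{\cal P}_2$. If $p$ is an interior point, then $p-\Lambda'\tau(1+x^2)\in{\cal P}_2$ for some $\tau>0$, and so \eqref{final} can be satisfied strictly. The system has $12N_0+1\le24d^2$ constraints. The substitution
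$$p=(w_0+w_1)x^2+2w_2x+(w_0-w_1)$$
now gives \eqref{exact} and \eqref{strict} for $n=2$.

\medskip\noindent
[{\bf Higher dimensions and rational data}] Put $\sigma_1:=w_1$ and $\sigma_n:=w_0$. Then $\|w\|\le w_0$ if and only if there are $\sigma_2,\ldots,\sigma_{n-1}$ with $\|(\sigma_{i-1},w_i)\|\le\sigma_i$ for $i=2,\ldots,n$, and the same is true with strict inequalities. We use $n-1$ copies of \eqref{final}. Finally, the coefficients of the whole system arise by rational operations from those of $\iota,P,\lambda_j,\rho,T,M_i$ and $\Lambda'$. These are all rational when $F$ is. $\hfill\Box$

\medskip
The cancellation can be seen directly for a cubic, where a reflection does the work of $T$.

\begin{Example}{\bf (A conic from two cubics)} {\rm Let $U:={\rm conv}\{(x,x^3)\mid0\le x\le1\}$. Along the curve, the tangent at $t\in[0,1]$ takes the values $B(x,t):=(x-t)^2(x+2t)$. We have
$$3(x-t)^2=B(x,t)+B(1-x,1-t),$$
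$$3x(1-x)=(x-x^3)+\big((1-x)-(1-x)^3\big).$$
The left-hand sides generate the cone of quadratics that are nonnegative on $[0,1]$. Hence $p=p_0+p_1x+p_2x^2$ belongs to this cone if and only if $p(x)=g_1(x,x^3)+g_2(1-x,(1-x)^3)$ with $g_1,g_2\in K_U$. This means that there are $\alpha,\beta\in\R$ such that, for all $u\in U$,
$$\big(p_0-\alpha-\beta-\tfrac{p_2}{3}\big)+(p_1+p_2+\beta)u_1+\tfrac{p_2}{3}u_2\ge0,\qquad \alpha+\beta u_1+\tfrac{p_2}{3}u_2\ge0.$$}
\end{Example}

\begin{Corollary}\label{cones}{\bf (No cone lies between LP and SOCP)}
Let $K$ be a closed convex semialgebraic cone that is not polyhedral. Then every Lorentz cone has the form $\pi(K^N\cap W)$ for some integer $N$, linear subspace $W$ and linear map $\pi$.
\end{Corollary}
{\bf Proof.} Work in the span of $K$, and take $e\in{\rm int}\,K$. The set $U:=\{\nu\in K^*\mid\nu(e)=1\}$ is a compact semialgebraic base of the dual cone $K^*$, and it is not a polytope. Each vector defines an affine function on the hyperplane $\{\nu\mid\nu(e)=1\}$, and this identifies $K=K^{**}$ with $K_U$. Let $W$ be the range of the map $(g_1,\ldots,g_N)$ in \eqref{exact}. If this map vanishes at $(w_0,w,\zeta)$, then both $\pm(w_0,w)$ lie in the Lorentz cone, so $(w_0,w)=0$. Thus $(w_0,w)$ is a linear function $\pi$ on $W$. $\hfill\Box$

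\begin{Corollary}\label{equiv}{\bf (Equivalent uncertainty sets)}
Any two compact $\B_2$-representable sets that are not polytopes simulate each other. In particular, this holds for any two sets in the following list:

{\rm (i)} compact convex semialgebraic subsets of the plane that are not polytopes;

{\rm (ii)} convex semialgebraic bodies of dimension at least two whose boundary is Nash-smooth with strictly positive curvature;

{\rm (iii)} $\ell_p$-balls of dimension at least two with rational $p\in(1,\infty)$.
\end{Corollary}
{\bf Proof.} If $V$ is $\B_2$-representable, then so is $K_V$ \cite[Corollary~1.9]{Sch21}. So $\B_2$ simulates $V$, and the first assertion follows from Theorem~\ref{main} and transitivity. The listed sets are $\B_2$-representable by \cite[Theorem~0.1]{Sch21}, \cite[Theorem~1.2]{Sch25} and \cite{BN}, respectively. $\hfill\Box$

\section{Size of Representations \& Analytic Data Uncertainty}

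This section shows that the dependence on the degree in Theorem~\ref{main} cannot be removed, and that ``semialgebraic'' cannot be replaced by ``analytic''.

\medskip
Let ${\cal H}$ be the Banach space of real functions $h(\theta)=\sum_{n\in\mathbb Z}h_ne^{in\theta}$ with finite norm $\|h\|:=\sum_n4^{|n|}|h_n|$. Its elements are analytic. Let ${\cal H}_k$ be the subspace of trigonometric polynomials of degree at most $k$, and put ${\cal B}:=\{h\in{\cal H}\mid\|h-1\|\le1/2\}$. We regard each $h$ as a function on the unit circle and extend it to $\R^2$ by positive homogeneity.

Every $h\in{\cal B}$ satisfies $h\ge1/2$ and $h+h''\ge1/2$ on the circle. It is therefore the support function of a convex body $U_h$ with analytic, positively curved boundary
\begin{equation}\label{boundary}
\theta\mapsto h(\theta)(\cos\theta,\sin\theta)+h'(\theta)(-\sin\theta,\cos\theta).
\end{equation}
A system of $N$ $U_h$-constraints on $z=(x,y)\in\R^2\times\R^{3N}$ reads
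\begin{equation}\label{hsystem}
h(w_j(z))\le t_j(z),\qquad j=1,\ldots,N,
\end{equation}
where $(w_j,t_j)$ are affine maps into $\R^2\times\R$. Their coefficients form a vector $L\in\R^M$ with $M:=9N(N+1)$. Let $I$ be a nonempty open arc of the unit circle. We call $L$ \emph{admissible} for $(h,I)$ if \eqref{hsystem} has a strict solution and the projection of its solution set onto $x$ contains $I$ and is contained in $\B_2$.

\begin{Lemma}\label{normal}{\bf (Normal form)}
Let $h\in{\cal B}$. If $\B_2$ is $U_h$-representable with size at most $N$, then some $L\in\R^M$ is admissible for $(h,I)$ for every $I$.
\end{Lemma}
{\bf Proof.} Let $Z$ be the solution set of the representation, and let $z^0$ be a relative interior point of $Z$. The affine hull of $Z$ projects onto $\R^2$, so we may use coordinates $(x,y)$ on it and drop the equations. Suppose that the $j$th constraint is active at $z^0$. Then $(w_j,t_j)(Z)$ lies in the smallest face of the epigraph of $h$ that contains $(w_j,t_j)(z^0)$. Since $U_h$ is smooth, this face is $\{0\}$ or a ray. In the first case the constraint holds on the whole affine hull and can be dropped. In the second case it reduces there to one linear inequality that is strict at $z^0$, which is a constraint of the form \eqref{hsystem} with $w_j=0$. Adding copies of $h(0)\le1$, we obtain exactly $N$ constraints, all strict at $z^0$. They depend on $y$ only through a linear map into $\R^{3N}$, so we may take $y\in\R^{3N}$. $\hfill\Box$

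\begin{Lemma}\label{rigid}{\bf (Small representations do not survive perturbation)}
If $N(M+1)\le2k+1$, then for each $I$ the set of $h\in{\cal H}_k\cap{\cal B}$ that have an admissible $L\in\R^M$ has empty interior in ${\cal H}_k$.
\end{Lemma}
{\bf Proof.} Suppose that this set contains a nonempty open set $\Omega$. Admissibility is a semialgebraic condition on $(h,L)$. So we can select semialgebraically an admissible $L(h)$ for $h\in\Omega$, and a solution $z(h,e)=(e,y(h,e))$ of the corresponding system for $e\in I$. After shrinking $\Omega$ and $I$, both selections are $C^1$. Fix $h_0\in\Omega$. Write $w_j,t_j$ for the maps given by $L(h_0)$, and put $z_e:=z(h_0,e)$. The kernel $G\subset{\cal H}_k$ of the derivative of $L$ at $h_0$ has codimension at most $M$.

\medskip\noindent
[{\bf Multipliers annihilate $G$}] The point $z_e$ maximizes $e^\top x$ subject to the system for $h_0$, with value $1$. By strict feasibility there are Lagrange multipliers $\mu_j(e)\ge0$, positive only for constraints active at $z_e$, such that
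\begin{equation}\label{lagrange}
\sum_j\mu_j(e)\big[t_j(z)-h_0(w_j(z))\big]\le1-e^\top x\qquad\mbox{for all }z=(x,y).
\end{equation}
Let $g\in G$ and $z^\tau:=z(h_0+\tau g,e)$. We have $L(h_0+\tau g)=L(h_0)+o(\tau)$ and $z^\tau\to z_e$ as $\tau\to0$, and $h_0$ is Lipschitz on $\R^2$. Feasibility of $z^\tau$ for the perturbed system thus gives
$$t_j(z^\tau)-h_0(w_j(z^\tau))\ge\tau g(w_j(z_e))+o(\tau).$$
The right-hand side of \eqref{lagrange} vanishes at $z^\tau$. Since $\tau$ can have either sign, we conclude that
$$\nu_e(g):=\sum_j\mu_j(e)\,g(w_j(z_e))=0\qquad\mbox{for all }g\in G.$$
Hence the functionals $\nu_e$ on ${\cal H}_k$ span a space of dimension at most $M$.

\medskip\noindent
[{\bf Only finitely many directions occur}] By homogeneity, $\nu_e$ is given by a nonnegative measure on the circle. Its atoms, at most $N$ in number, are the directions of the nonzero vectors $w_j(z_e)$ with $\mu_j(e)>0$. If infinitely many atoms occurred as $e$ varies, we could choose $M+1$ of these measures, each with an atom that the earlier ones lack. They would be linearly independent and supported on at most $N(M+1)\le2k+1$ points. Elements of ${\cal H}_k$ take arbitrary values at that many points, so the functionals would be independent on ${\cal H}_k$. This is a contradiction.

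\medskip\noindent
[{\bf Conclusion}] By the pigeonhole principle, there are $e\ne e'$ in $I$ that have the same set $J$ of positive multipliers, and such that for each $j\in J$ the vectors $w_j(z_e)$ and $w_j(z_{e'})$ are both zero or are positive multiples of each other. Every constraint in $J$ then stays active at $z_e+\tau(z_{e'}-z_e)$ for small $\tau$ of either sign. At these points \eqref{lagrange} reads $0\le\tau(1-e^\top e')$. This forces $e=e'$, a contradiction. $\hfill\Box$

\begin{Theorem}\label{sharp}{\bf (The importance of the degree and of algebraicity)}

{\rm (i)} For every even $d\ge4$, there is a semialgebraic convex body $U\subset\R^2$, not a polytope, with $d(U)\le d$, such that every $U$-representation of $\B_2$ has size at least $d^{1/3}/3$.

{\rm (ii)} For all $h$ in a dense $G_\delta$ subset of ${\cal B}$, the disc is not $U_h$-representable. For these $h$, the only compact convex semialgebraic sets that $U_h$ simulates are polytopes.
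\end{Theorem}
{\bf Proof.} (i) Write $d=2k+2$, and let $N$ be the largest integer below $d^{1/3}/3$. We may assume $N\ge1$. Then $N(M+1)\le19N^3<d$. By Lemmas~\ref{normal} and~\ref{rigid}, there is $h\in{\cal H}_k\cap{\cal B}$ for which $\B_2$ has no $U_h$-representation of size at most $N$. The curve \eqref{boundary} is given by trigonometric polynomials of degree at most $k+1$. It is thus a rational curve of degree at most $2k+2$, and $d(U_h)\le d$.

(ii) For positive integers $N,R$ and an arc $I$ with rational end angles, let $E(N,R,I)$ consist of the $h\in{\cal B}$ that have an admissible $L$ with the following bounds: $\|L\|\le R$; some point of norm at most $R$ satisfies all of \eqref{hsystem} with slack at least $1/R$; and every $e\in I$ extends to a solution of norm at most $R$.

This set is closed. Indeed, for a convergent sequence in it we may assume that the vectors $L$ converge, and the three bounds pass to the limit by compactness. Every strict solution of the limit system solves the approximating systems eventually, so it has $x\in\B_2$. Strict solutions are dense in the solution set, and so the limit is admissible.

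The set has empty interior in ${\cal B}$. Otherwise it would contain an open ball of ${\cal H}$, and hence a nonempty open subset of ${\cal H}_k$ for all large $k$, contrary to Lemma~\ref{rigid}.

If $\B_2$ is $U_h$-representable, take $L$ from Lemma~\ref{normal}. The closed sets of unit vectors that extend to a solution of norm at most $R$, for $R=1,2,\ldots$, cover the circle. So one of them contains an arc, and $h$ lies in some $E(N,R,I)$. Baire's theorem now gives the first assertion. The second follows from Theorem~\ref{main} and transitivity, since $\B_2$ is an affine section of $K_{\B_2}$. $\hfill\Box$

\begin{Remark}{\rm The exponents $1/3$ and $2$ in Theorems~\ref{sharp} and~\ref{main} do not match, and we do not know the optimal one.}
\end{Remark}

\section{Bilevel Problems \& Non-Polyhedral Data Uncertainty}

We return to the program \eqref{RP}. As in \cite{CJ}, it satisfies the \emph{lower-level Slater condition} (LSC) if, for every $x$, some $z$ satisfies all lower-level constraints strictly. In the two theorems of this section, $U$ is a fixed compact convex semialgebraic set that is not a polytope.

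\begin{Theorem}\label{transfer}{\bf (Exact replacement of ball uncertainty)}
For every instance of $({\rm RP}_{\B_n})$, $n\ge2$, there is an instance of \eqref{RP}, with additional variables and the same objective $f$, whose feasible set projects onto that of the given instance. It has at most $24(n-1)d(U)^2+1$ times as many constraints, and it satisfies {\rm (LSC)} if the given instance does.
\end{Theorem}
{\bf Proof.} Each upper-level constraint is a Lorentz cone constraint on $(x,y)$. Replace it by \eqref{exact}, and give the auxiliary variables to the leader. They do not enter the lower level.

The $j$th lower-level constraint has the form $c_j^\top x+\|w_j(z)\|\le t_j(z)$ with $w_j,t_j$ affine. Introduce a follower variable $\sigma_j$ and write it as
$$c_j^\top x+\sigma_j\le t_j(z),\qquad\|w_j(z)\|\le\sigma_j.$$
Replace the second inequality by \eqref{exact}, and give the auxiliary variables to the follower. The coefficients of $x$ remain certain, as \eqref{RP} requires. All new follower variables have zero cost. For each $x$, the new lower-level feasible set projects onto the old one, and so the same holds for the optimal sets. If $z$ satisfies the old constraints strictly, choose $\sigma_j$ strictly between its two bounds and apply \eqref{strict}. $\hfill\Box$

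\medskip
Recall that $\exists\R$ is the class of problems that reduce in polynomial time to deciding existential sentences over the reals. Solvability of a system of quadratic equations with rational coefficients is complete for it; see \cite{SCM}.

\begin{Theorem}\label{hard}{\bf (The cost of any curved uncertainty set)}
Assume in {\rm (i)} and {\rm (ii)} that $U$ is defined over $\Q$ and that all input data are rational.

{\rm (i)} Feasibility of second-order cone programs reduces in polynomial time to feasibility of systems of $U$-constraints.

{\rm (ii)} Feasibility of \eqref{RP}, restricted to instances that satisfy {\rm (LSC)}, is $\exists\R$-complete.

{\rm (iii)} For some instance of \eqref{RP} that satisfies {\rm (LSC)}, the closed convex hull of the feasible set is not a projection of a spectrahedron.
\end{Theorem}
{\bf Proof.} (i) Split each cone constraint into three-dimensional ones, and replace each of these by the fixed rational system \eqref{final}. In the same way, the construction of Theorem~\ref{transfer} can be done with rational data in polynomial time.

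(ii) [{\bf Membership}] Under (LSC), a lower-level feasible point $y$ belongs to $Y(x)$ if and only if there are $\mu_j\ge0$ and $u_j\in U$ such that
$$d_0+\sum_j\mu_ja_j(u_j)=0,\qquad \mu_j\big(c_j^\top x+a_j(u_j)^\top y-b_j(u_j)\big)=0,\quad j=1,\ldots,q.$$
These are the Karush--Kuhn--Tucker conditions for the finite convex functions $z\mapsto\max_{u\in U}\{c_j^\top x+a_j(u)^\top z-b_j(u)\}$; compare \cite[Theorem~2.5]{CJ}. Membership in $U$ and in $K_U$ is given by fixed quantifier-free formulas over $\Q$. So feasibility is an existential sentence of polynomial length.

\noindent[{\bf Hardness}] Take a system of quadratic equations. Write each variable as a difference of nonnegative variables, add a variable for each sum of two of these, and use $2ab=(a+b)^2-a^2-b^2$. We obtain an equivalent system that consists of $x\ge0$ and linear equations in the quantities $x_i$ and $x_i^2$. Let the follower solve
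$$\min_{z,z'}\Big\{\sum_iz_i\ \Big|\ x_i\le z_i',\ \|(2z_i',z_i-1)\|\le z_i+1\mbox{ for all }i\Big\}.$$
The norm inequality is a $\B_2$-constraint that says $(z_i')^2\le z_i$. So (LSC) holds, and for $x\ge0$ the unique solution has $z_i=x_i^2$. Let the leader impose $x\ge0$ and the linear equations, with $z_i$ in place of $x_i^2$. Now apply Theorem~\ref{transfer}.

(iii) Let $V$ be the image of $[0,1]^3$ under the map that lists all nonconstant monomials of degree at most six. Scheiderer \cite{Sch18} proved that the compact set ${\rm conv}\,V$ is not a projection of a spectrahedron. The set $V$ is defined by linear inequalities and quadratic equations. So the construction in (ii) gives an instance whose feasible set has $V$ as a linear image. Its closed convex hull then has ${\rm conv}\,V$ as a linear image. $\hfill\Box$

\begin{Remark}{\rm (i) Closures of projected spectrahedra are projected spectrahedra \cite[Corollary~1.9]{Sch21}. Hence, for the instance in Theorem~\ref{hard}(iii), no single semidefinite relaxation of the feasible set gives the optimal value for all linear objectives.

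(ii) Let $U$ instead be a fixed polytope with rational vertices, such as a box. Then systems of $U$-constraints are decidable in polynomial time. The constraints of \eqref{RP} are those of a linear bilevel program, for which feasibility is NP-complete \cite{Jeroslow,Buchheim}. The feasible set is a finite union of polyhedra, so its closed convex hull is a polyhedron.}
\end{Remark}

\section{Appendix: Moment Curves \& Neighborly Data Uncertainty}

We say that a compact convex set $U$ is \emph{$k$-neighborly along} $S\subset U$ if, for any $k$ distinct points of $S$, some $g\in K_U$ vanishes at these points and nowhere else in $S$. For infinite $S$, Averkov \cite{Averkov} showed that such a set has no lifted representation by linear matrix inequalities of order $k$. The basic example is
$$V_k:={\rm conv}\{(x,x^2,\ldots,x^{2k})\mid-1\le x\le1\},$$
which models data that depend polynomially on one uncertain number. We show that $V_k$ is the least expressive semialgebraic example in its dimension.

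\begin{Theorem}{\bf (Minimality of polynomial uncertainty)}
Let $U\subset\R^{2k}$ be a compact convex set that is $k$-neighborly along an infinite semialgebraic set $S$. Then ${\cal P}_{2k}$ is $U$-representable, and $U$ simulates $V_k$.
\end{Theorem}
{\bf Proof.} [{\bf Choice of an arc and a coordinate}] The set $S$ contains an arc given by an injective Nash immersion $\gamma$ of an open interval. Its complex Zariski closure $\Gamma$ is an irreducible curve. Let $A$ be the real coordinate ring of $\Gamma$, and let $E:=\{g\circ\gamma\mid g\mbox{ affine}\}$. We may assume that $o:=\gamma(0)$ is a nonsingular point of $\Gamma$ and that the Wronskian of a basis of $E$ is nonzero at $0$. Then, for any nodes near $0$, with repetitions allowed, the first $\dim E$ divided differences are linear coordinates on $E$.

By neighborliness, $E$ contains nonzero functions with $k$ distinct zeros arbitrarily close to $0$, each of multiplicity at least two. Hence $\dim E=2k+1$, and $g\mapsto g\circ\gamma$ is bijective onto $E$. Up to a scalar, there is a unique affine function $\ell_0$ that vanishes along $\gamma$ to order exactly $2k$ at $0$. It has finitely many zeros on $\Gamma$.

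Choose a generic real affine function $x$ with $x(o)=0$. It is nonzero at the other zeros of $\ell_0$ on $\Gamma$, it satisfies $(x\circ\gamma)'(0)\ne0$, and by Noether normalization it makes $A$ a finite $\R[x]$-module. This module is torsion-free, and hence free. We reparametrize $\gamma$ near $0$ by $x$, which keeps the Wronskian nonzero.

\medskip\noindent
[{\bf Supporting functions}] For $t\in\R^k$ near $0$, prescribe the values $0,\ldots,0,1$ for the successive divided differences at the nodes $t_1,t_1,\ldots,t_k,t_k,0$. This defines affine functions $\ell_t$, continuous in $t$, with
$$\ell_t(\gamma(x))=\pi_t(x)\beta_t(x),\qquad\beta_t\mbox{ analytic},\qquad\beta_t(0)=1.$$
If the $t_i$ are distinct, the element of $K_U$ that exposes the points $\gamma(t_i)$ is a positive multiple of $\ell_t$. Since $K_U$ is closed, $\ell_t\in K_U$ for all $t$ near $0$.

\medskip\noindent
[{\bf Elimination by the norm}] Let $Q_t\in\R[x]$ be the determinant of multiplication by $\ell_t$ on the free module $A$. By the Cayley--Hamilton theorem, $Q_t=H_t\ell_t$ with $H_t\in A$, where $Q_t$ and $H_t$ depend polynomially on the coefficients of $\ell_t$. Evaluation along $\gamma$ shows that $Q_t=\pi_tq_t$, with $q_t$ varying continuously in $\R[x]_m$ for some $m\ge1$.

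By the Smith normal form, the order of $Q_0$ at $x=0$ is the real dimension of the $x$-primary part of $A/\ell_0A$. The only maximal ideal of $A$ that contains $x$ and $\ell_0$ is that of $o$. The local ring there is a discrete valuation ring with residue field $\R$ and uniformizer $x$, in which $\ell_0$ has valuation $2k$. So the order of $Q_0$ is $2k$, which means that $q_0(0)=H_0(o)\ne0$. Changing the signs of $Q_t$, $q_t$ and $H_t$ if necessary, we make this number positive.

\medskip\noindent
[{\bf Applying the cancellation lemma}] Let ${\cal V}\subset A$ be a finite-dimensional space that contains all $vH_t$ with $v\in\R[x]_{m-1}$. As in the proof of Theorem~\ref{main}, choose a basis $(\lambda_j)$ of ${\cal V}$ such that every $\lambda_j(o)$ is positive and $H_0$ has positive coordinates. The cone
$$C:=\Big\{r\in\R[x]_{2m+2k-1}\ \Big|\ r=\sum_j\lambda_jf_j\mbox{ in $A$ for some }f_j\in K_U\Big\}$$
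is $U$-representable. Evaluation along $\gamma$ gives condition (a) of Lemma~\ref{cancel}, and the identity $v\pi_tq_t=(vH_t)\ell_t$ gives condition (b). So ${\cal P}_{2k}$ is $U$-representable.

Finally, $K_{V_k}$ is the cone of polynomials in $\R[x]_{2k}$ that are nonnegative on $[-1,1]$. By the Markov--Luk\'acs theorem it equals ${\cal P}_{2k}+(1-x^2)({\cal P}_{2k}\cap\R[x]_{2k-2})$, which is $U$-representable. $\hfill\Box$

\end{document}
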